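# THE PRICE OF LAMINARITY: UNIVERSAL APPROXIMATION AND SHARP RATES FOR SLICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A SLICE model is a predictor whose centered perturbation curves form an ordered, one-parameter family for every feature. Its affine subclass has been characterized, but the expressive power of the full class is unknown. We ask what laminarity costs, and show that it costs no accuracy: SLICE models are universal approximators under every data distribution with no atoms at the centers. The cost is paid in the width $W$ of the certified perturbation band. For $N\ge3$ features and Lipschitz targets, continuous SLICE models have worst-case error of order exactly $W^{-1/(N-1)}$. Models on binned features do strictly better, with order exactly $W^{-1/(N-2)}$. The gap comes from a hidden translation structure that continuity forces on two-feature slices. We also show that universality survives laminarity at any closed null set of centers, and fails for a set of positive length.

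## 1 INTRODUCTION

**What does laminarity cost?** Centered ICE plots (Goldstein et al., 2015) show how a prediction changes as one feature moves away from a reference value, called the center. Anonymous (2027) proposes to build models whose centered curves are *laminar*: all contexts produce curves from one ordered family, enclosed by certified bounds. Such models are called SLICE. For a typical function of $N$ features, the curves form an $(N-1)$-parameter family. Reducing this to one parameter, for all features at once, looks like a severe restriction.

**Existing results.** Anonymous (2027) characterizes the subclass A-SLICE, names limited expressivity as a drawback, and suggests exploring more flexible laminar models. No approximation result is given for the full class.

**Paying in width.** We show that the full class can approximate any target. A model can pull its curves apart in a thin layer around the center, so that they are stacked too far apart to cross elsewhere. This widens the certified band. The meaningful question is therefore how much accuracy a given width can buy.

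**Continuity is expensive.** An ordered family of curves is a path in function space, of length at most the width. A traveling salesman bound then shows that error $\varepsilon$ can require width $\varepsilon^{-(N-2)}$. Binned models attain this bound. Continuous models need a further factor $1/\varepsilon$.

**Contributions.** First, we prove that SLICE is universal and determine the sets of centers for which this remains true. Second, we find the sharp trade-off between width and error for binned models. Third, as our main result, we find the sharp trade-off for continuous models, with no regularity assumption beyond the original definition.

## 2 RELATED WORKS

**Models with structured feature effects.** A-SLICE adds to an additive model a multi-affine polynomial in univariate functions (Anonymous, 2027), a form that also underlies the auto-models of Besag (1974). Separable models are another recent route to readable interactions (Liu & Hiabu, 2026). For two features, laminarity is close to bivariate monotonicity under unknown permutations (Shah et al., 2017) and to the Monge property (Hütter et al., 2020). We know of no earlier approximation rates for laminar models.

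**Superpositions and lower bounds.** Encoding a grid cell by a sum of univariate functions goes back to Kolmogorov (1957); see Schmidt-Hieber (2021) for versions with one outer function. We add a modification that makes the superposition laminar. Counting sign patterns is a classical route to lower bounds (Warren, 1968; Maiorov, 1999), as is the growth of tour lengths in a cube (Few, 1955). The chains in our main proof resemble the standard sequences of conjoint measurement (Luce & Tukey, 1964). The new ingredient is Lemma 1, which makes counting effective for arbitrary continuous laminar models.

**Changing a model away from the data.** Explanations can be manipulated by altering a model where there is little data (Slack et al., 2020; Anders et al., 2020). We use the same freedom, but must satisfy an exact constraint at every input.

Table 1: Worst-case error on Lipschitz targets at width $W$.

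| Model class | Features | Error | Result |
|---|---|---|---|
| A-SLICE | $N\ge3$ | bounded away from 0 | Proposition 1 |
| SLICE at a positive-length set of centers | $N\ge3$ | bounded away from 0 | Theorem 1 |
| Continuous SLICE | $N\ge3$ | $\asymp W^{-1/(N-1)}$ | Theorem 3 |
| Binned SLICE | $N\ge3$ | $\asymp W^{-1/(N-2)}$ | Theorem 2 |
| Continuous SLICE | $N=2$ | 0 for $W\ge9$ | Appendix A.5 |

## 3 APPROXIMATION BY LAMINAR MODELS

**Notation.** Unless stated otherwise, $N\ge3$, $1\le p<\infty$, and the domain is $[0,1]^N$ with Lebesgue measure. Let $\mathcal L$ be the set of functions that are 1-Lipschitz in the maximum norm. Constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $N$. Given a center $c$, the perturbation curve of feature $i$ in context $y=x_{-i}$ is $\Delta_if(t,y)=f(t,y)-f(c_i,y)$.

**Definition 1** (Anonymous, 2027). A continuous function $f$ on a product of compact subsets of $\mathbb R$ is *laminar* in feature $i$ at $c_i$ if
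$$\Delta_if(t,y)=\Phi_i(t,r_i(y)),\qquad \Phi_i(t,r)=l_i(t)+h_i(t,r)\big(v_i(t)-l_i(t)\big).\tag{1}$$
Here all functions are continuous, $r_i$ takes values in $[0,1]$, $l_i(c_i)=v_i(c_i)=0$, and each $h_i(t,\cdot)$ is a strictly increasing bijection of $[0,1]$. The model is *SLICE* if it is laminar in every feature, and *A-SLICE* if one can take $h_i(t,r)=r$.

We call $r_i(y)$ the *level* of $y$. Each $\Phi_i(t,\cdot)$ is strictly increasing, constant or strictly decreasing. We record this by $\sigma_i(t)=1,0,-1$ respectively.

**Definition 2.** The *width* of $f$ is $\max_i\sup_{t,y,y'}|\Delta_if(t,y)-\Delta_if(t,y')|$.

This is the largest gap between the tightest possible certified bounds.

### 3.1 Universality

The center is a choice, so one might require laminarity at several centers. We treat all such requirements together.

**Theorem 1.** *Let $C_1,\dots,C_N\subset[0,1]$ be nonempty closed sets. Let $\mathcal S$ be the class of continuous models that are laminar in each feature $i$ at every center in $C_i$.*

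*(a) $\mathcal S$ is dense in $L^p(\mu)$ for every Borel probability measure $\mu$ with $\mu(x_i\in C_i)=0$ for all $i$.*

*(b) If some $C_i$ has positive length, then some $F\in\mathcal L$ lies outside the closure of $\mathcal S$ in $L^p$.*

The proof is in Appendix A.2. With $C_i=\{c_i\}$, part (a) says that SLICE is universal, however strongly the features depend on one another.

### 3.2 Binned models

A *binned SLICE model* is a function $\tilde f(\pi_1(x_1),\dots,\pi_N(x_N))$, where each $\pi_i$ is a step function with finitely many steps and $\tilde f$ is SLICE on the resulting finite domain, with centers $\pi_i(c_i)$. Laminar tree ensembles are of this kind. One smooth target already forces the width to grow:
$$F_0(x)=\gamma\sum_{j=1}^{N-1}x_{j+1}\cos(\pi jx_1),\qquad \gamma=\frac1{2N^2}.$$
The choice of $\gamma$ ensures $F_0\in\mathcal L$.

**Proposition 1.** *Let $W\ge1$. Every continuous or binned SLICE model of width at most $W$ satisfies $\|f-F_0\|_1\gtrsim W^{-1/(N-2)}$. Every A-SLICE model satisfies $\|f-F_0\|_1\gtrsim1$.*

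**Theorem 2.** *Fix any center and $W\ge1$. With $f$ ranging over binned SLICE models of width at most $W$,*
$$\sup_{F\in\mathcal L}\ \inf_f\|F-f\|_p\asymp W^{-1/(N-2)}.$$

Both results are proved in Appendices A.3 and A.4.

### 3.3 Continuous models

One might expect to smooth a binned model near the bin boundaries at little cost. Our main result rules this out.

**Theorem 3.** *Fix any center and $W\ge1$. With $f$ ranging over continuous SLICE models of width at most $W$,*
$$\sup_{F\in\mathcal L}\ \inf_f\|F-f\|_p\asymp W^{-1/(N-1)}.$$

The proof is in Appendix A.1. We add two observations.

**Why the exponent changes.** Consider the interaction between two features, and move a third feature slightly. By laminarity, the change can be described as a shift of the first feature or as a shift of the second. The two descriptions must agree. Along repeated shifts, the interaction therefore depends only on the total number of shifts. Apart from a highly ordered region that cannot fit irregular targets, the curves reuse one univariate profile in different positions. A binned model need not have nearby slices, and can use an unrelated profile in each bin.

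**Three features are needed.** For $N=2$, every target in $\mathcal L$ is a limit of continuous SLICE models of width at most 9 (Appendix A.5).

## 4 CONSTRUCTION

The upper bounds in Theorems 1 and 3 use a model of the form
$$f(x)=\psi\big(u_1(x_1)+\dots+u_N(x_N)\big).\tag{2}$$

**Encoding the cells.** Divide $[0,1]$ into $m$ equal bins, closed on the left. For $k\in\{0,\dots,m-1\}^d$, let $\chi_d(k)=\sum_{i=1}^dk_i(2m)^{-i}\in[0,\tfrac12)$. Then
$$\|k-k'\|_\infty/m\le2(2m)^{d-1}\,|\chi_d(k)-\chi_d(k')|.\tag{3}$$
Indeed, equality holds if only the last digits differ. If the first difference is at $i<d$, the codes differ by at least $\frac12(2m)^{-i}$, so the right side is at least 1.

**Inner functions.** Let $\mathrm{bin}_\eta:[0,1]\to[0,m-1]$ be continuous and equal to the bin index outside the intervals $(j/m-\eta,j/m)$, $0<j<m$. Set
$$u_i(t)=\min\{1,\operatorname{dist}(t,C_i)/\eta\}\cdot\big(2+(2m)^{-i}\,\mathrm{bin}_\eta(t)\big).$$

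**Outer function.** Let $F\in\mathcal L$ and $\Lambda=2(2m)^{N-1}$. At the node $2N+\chi_N(k)$, let $\varphi$ equal the value of $F$ at the midpoint of cell $k$. Join consecutive nodes by cubics with zero end slopes, and extend by constants. By (3), $|\varphi'|\le\frac32\Lambda$. Set
$$\psi(s)=\varphi(s)+\Lambda\,(2N-s)_+^2.\tag{4}$$
A typical input has $\sum_ju_j\ge2N$, where $\psi$ stores the target. Moving one feature to its center lowers the sum below $2N-1$, where the quadratic term orders the curves.

## 5 VISUALIZATION

**The order of the curves can be uninformative.** In model (2), contexts are ranked by $\sum_{j\ne i}u_j(x_j)$, which does not depend on the target. For a general SLICE model, subgroups read from this ranking need not reflect the data. Reporting the width alongside the range of the predictions would expose such stacking.

**Re-centering as a check.** A-SLICE stays laminar under every change of center (Anonymous, 2027). By Theorem 1(a), checking this at finitely many centers fixed in advance does not restrict what a model can fit. By part (b), requiring it on a set of positive length does.

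## 6 DISCUSSION AND CONCLUSION

Laminarity at a fixed center limits accuracy only through the width of the certified band. We determined this trade-off for continuous and binned models and found different exponents. The results have limitations. They are worst-case statements, with constants that depend on $N$. Our constructions establish expressive power and are not proposed as practical models. For targets smoother than Lipschitz, Proposition 1 shows that the binned exponent does not improve, but we have not determined the continuous exponent.

## A THEORETICAL RESULTS

### A.1 Proof of the continuous rate

We restate Theorem 3.

**Theorem.** *For $W\ge1$, the worst-case $L^p$ error on $\mathcal L$ of continuous SLICE models of width at most $W$ is $\asymp W^{-1/(N-1)}$.*

The lower bound rests on two lemmas. Write $x=(s,t,z)$ with $z\in[0,1]^{N-2}$. Put $p_z(s)=r_2(s,z)$ and $q_z(t)=r_1(t,z)$, and define
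$$K_z(s,t)=f(s,t,z)-f(c_1,t,z)-f(s,c_2,z)+f(c_1,c_2,z).$$
Laminarity in the first two features gives
$$K_z(s,t)=\Phi_1(s,q_z(t))-\Phi_1(s,q_z(c_2))=\Phi_2(t,p_z(s))-\Phi_2(t,p_z(c_1)).\tag{5}$$

Call a matrix $Y$ *Monge* if its rows and columns can be ordered so that $Y_{i'j}-Y_{ij}$ is nondecreasing in $j$ whenever $i<i'$. Call it *$M$-Hankel* if it is obtained by selecting rows and columns, in any order and with repetition, from a matrix
$$H_{kl}=\psi(k+l)+\alpha_k+\beta_l,\qquad 0\le k\le A,\quad 0\le l\le B,$$
whose rows and columns are monotone and whose entries lie in $[-M,M]$. Here $\psi,\alpha,\beta,A,B$ are arbitrary. Both classes are closed under negation and transposition.

#### A.1.1 First lemma

**Lemma 1** (Structure of slices). *Let $f$ be a continuous SLICE model for which $K_z$ is not the same for all $z$. Fix $z$ and finite lists $S,T$ of points of $[0,1]$, and suppose $|K_z|\le M$ on $S\times[0,1]$. Then $S$ and $T$ can each be split into at most three parts so that every block of $(K_z(s,t))_{s\in S,t\in T}$ is entrywise within 1 of a Monge or an $(M+1)$-Hankel matrix.*

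*Proof.* Each statement in Steps 1–5 also holds with the two features exchanged.

**Step 1: Normalization.** The zero matrix is Monge, so assume $K_z(s_*,t_*)\ne0$ for some $s_*,t_*$. The set $\{\zeta:K_\zeta=K_z\}$ is a nonempty, closed, proper subset of a connected cube. The claim depends only on $K_z$, so we may move $z$ to a relative boundary point of this set.

Replacing $f$ by $-f$ and $r_i$ by $1-r_i$ where needed, assume $K_z(s_*,t_*)>0$, $p_z(c_1)<p_z(s_*)$ and $q_z(c_2)<q_z(t_*)$. Choose numbers $a_*,b_*$ and a connected neighborhood $U$ of $z$ such that
$$p_\zeta(c_1)<a_*<p_\zeta(s_*),\qquad q_\zeta(c_2)<b_*<q_\zeta(t_*)\qquad(\zeta\in U).$$
By (5), $\sigma_1(s_*)=\sigma_2(t_*)=1$. Comparing signs in (5) at $s=s_*$ gives
$$\sigma_2(t)=\operatorname{sign}\big(q_\zeta(t)-q_\zeta(c_2)\big)\qquad(\zeta\in U).\tag{6}$$
Given $s_1,s_2$, let $\theta=\Phi_1(s_2,\cdot)-\Phi_1(s_1,\cdot)$. By (5),
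$$\theta(q_\zeta(t))-\theta(q_\zeta(c_2))=\Phi_2(t,p_\zeta(s_2))-\Phi_2(t,p_\zeta(s_1)).\tag{7}$$
For $\zeta\in U$, every $b\in(q_\zeta(c_2),b_*]$ equals $q_\zeta(t)$ for some $t$, and $\sigma_2(t)=1$ by (6). Hence
$$\operatorname{sign}\big(\theta(b)-\theta(q_\zeta(c_2))\big)=\operatorname{sign}\big(p_\zeta(s_2)-p_\zeta(s_1)\big)\quad\text{for all such }b.\tag{8}$$

**Step 2: Nearby slices never reverse an order.** Consider $b\mapsto\theta(b_*)-\theta(b)$ on the interval $\{q_\zeta(c_2):\zeta\in U\}$. If it vanishes at $b$, then (8) shows that $\theta$ is constant on $[b,b_*]$, so it also vanishes to the right of $b$. Being continuous, it cannot take both signs. By (8),
$$\big(p_\zeta(s_2)-p_\zeta(s_1)\big)\big(p_{\zeta'}(s_2)-p_{\zeta'}(s_1)\big)\ge0\qquad(\zeta,\zeta'\in U).\tag{9}$$

**Step 3: Chains.** Write $p=p_z$ and $q=q_z$, with ranges $P$ and $Q$. By (5), $K_z(s,t)=\bar K(p(s),q(t))$ for a function $\bar K$ on $P\times Q$ that is monotone in each variable separately. It is continuous because $(p,q)$ is a quotient map. Choose $\delta>0$ so that moving each argument by at most $2\delta$ changes $\bar K$ by at most 1.

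Since $z$ is a boundary point, there is $z'\in U$ with $K_{z'}\ne K_z$ such that $p'=p_{z'}$ and $q'=q_{z'}$ are uniformly within $\delta$ of $p$ and $q$. For $a,a'\in P$, write $a\to a'$ if $a=p(s)$ and $a'=p'(s)$ for some *witness* $s$. Call $a$ *fixed* if $a\to a$. Define the same notions on $Q$.

Suppose $a\to a'$ and $b\to b'$, with witnesses $s$ and $t$. Equation (5) at $z'$ gives
$$K_{z'}(s,t)=\bar K(a,b')+\alpha(s)=\bar K(a',b)+\beta(t),$$
where $\alpha(s)=\Phi_1(s,q(c_2))-\Phi_1(s,q'(c_2))$ and $\beta(t)=\Phi_2(t,p(c_1))-\Phi_2(t,p'(c_1))$. Thus
$$\bar K(a',b)-\bar K(a,b')=\alpha(s)-\beta(t).\tag{10}$$

A *chain* is a finite monotone sequence $a_0\to a_1\to\cdots$, possibly with one term. Take chains $(a_k)$ in $P$ and $(b_l)$ in $Q$, with witnesses $s_k$ and $t_l$. By (10),
$$\bar K(a_k,b_l)-\sum_{j<k}\alpha(s_j)-\sum_{j<l}\beta(t_j)\quad\text{depends only on }k+l.\tag{11}$$

If an interval $I\subset P$ has no fixed point in its interior, then some chain comes within $2\delta$ of every point of $I$. One point suffices if $I$ has length at most $2\delta$. Otherwise, trim $\delta$ from both ends to get a compact interval $I'$. A closest pair of preimages of its endpoints bounds an interval $\Sigma$ with $p(\Sigma)=I'$. On $\Sigma$, the function $p'-p$ has no zero, so it has constant sign and is bounded away from zero. Start at the appropriate end of $I'$ and take steps with witnesses in $\Sigma$ until the next step would leave $I'$. All steps have length at most $\delta$, which proves the claim.

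**Step 4: Two fixed points in $P$ exclude fixed points in $Q$.** Let $s_1,s_2$ witness distinct fixed points of $P$, and define $\theta$ as above. The right side of (7) is the same for $z$ and $z'$, so $\theta(q'(t))-\theta(q(t))$ does not depend on $t$. Suppose that $Q$ has a fixed point. Then
$$\theta\circ q'=\theta\circ q.\tag{12}$$
It follows that $q(c_2)=q'(c_2)$. Otherwise, apply (8) to the slice with the smaller of these values, taking $b$ to be the larger; this contradicts (12). Call the common value $b^0$.

Let $b^1$ be the least point of $[b^0,b_*]$ with $\theta(b^1)=\theta(b_*)$. By (8), $b^1>b^0$. Choose $t,t'$ with $q(t)=b^1=q'(t')$. By (6), both $q'(t)$ and $q(t')$ exceed $b^0$. By (12) and minimality, both are at least $b^1$. By (9) for $q$, they cannot both exceed $b^1$. So some $\bar t\in\{t,t'\}$ has $q(\bar t)=q'(\bar t)=b^1$.

The first expression in (5) now gives $K_{z'}(\cdot,\bar t)=K_z(\cdot,\bar t)$. By the second, $\Phi_2(\bar t,p'(s))-\Phi_2(\bar t,p(s))$ does not depend on $s$. It vanishes at $s_1$, and $\sigma_2(\bar t)=1$, so $p'=p$. Then $K_{z'}=K_z$, a contradiction.

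**Step 5: Between fixed points the kernel is Monge.** Suppose $P$ has at least two fixed points. They form a compact set; let $J$ be its convex hull. By Step 4, $q'-q$ has constant sign and is bounded away from zero. Starting at $q(c_2)$, step forward while the successor lies in $Q$, and backward while the current point lies in the range of $q'$. This gives a chain $(b_l)$ that contains $q(c_2)$ and comes within $\delta$ of every point of $Q$.

Both $p$ and $p'$ attain every value in $J$. For $a\in J$, choose $s,\bar s$ with $p(s)=a=p'(\bar s)$, and set $g(a)=p'(s)$ and $\bar g(a)=p(\bar s)$. At the endpoints of $J$, use witnesses of their being fixed. By (9), $g$ and $\bar g$ are nondecreasing maps of $J$ into $J$. Moreover, $\bar g(a)\to a\to g(a)$.

Let $e_l(a)=\bar K(a,b_{l+1})-\bar K(a,b_l)$. By (10), on $J$,
$$e_{l+1}=e_l\circ g+\text{const},\qquad e_l=e_{l+1}\circ\bar g+\text{const}.$$
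Since $\bar K(\cdot,q(c_2))=0$, any $e_l$ involving the chain point $q(c_2)$ is monotone. Hence all the $e_l$ are monotone on $J$ in one common direction. So $\bar K$ is Monge on any finite set of rows in $J$ and columns in this chain.

**Step 6: Conclusion.** If $P$ and $Q$ each have at most one fixed point, cut them at those points. Otherwise, by symmetry, suppose $P$ has at least two. Cut $P$ at the endpoints of $J$ and leave $Q$ whole. Split $S$ and $T$ according to the pieces containing $p(s)$ and $q(t)$.

On the block over $J$, move each $q(t)$ to a nearest point of the chain in Step 5. This gives a Monge matrix. On every other block, move both arguments to nearest points of the chains in Step 3. By (11), the resulting matrix is selected from one of the required Hankel form, with monotone rows and columns. The selected rows are bounded by $M+1$. By monotonicity, so are the rows between them, and we discard all other rows. In both cases each entry changes by at most 1. □

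#### A.1.2 Second lemma

We use Warren's bound in the following form (Warren, 1968; Goldberg & Jerrum, 1995). A list of $e\ge v$ real polynomials of degree at most 2 in $v$ variables takes at most $(44e/v)^v$ sign vectors in $\{-,0,+\}^e$.

**Lemma 2** (A hard sign pattern). *Let $m$ be sufficiently large in terms of $N$, and let $n=m^{N-1}$. There is $\xi:[m]^N\to\{\pm1\}$, viewed as an $m\times n$ matrix with rows indexed by the first coordinate, such that the entrywise product satisfies $\xi Y<1$ on at least 1% of the entries of $Y$ in each of the following cases.*

*(i) $Y$ is defined on a submatrix with $m'\ge m/6$ rows and $n'\ge m/6$ columns. It is the sum of a matrix $(\alpha_i+\beta_j)$ and a Monge or $(m'n'/1000)$-Hankel matrix.*

*(ii) $Y(s,t,z)=Y_1(s,t)+Y_2(s,z)+Y_3(t,z)$ on all of $[m]^N$.*

*Proof.* Let $E$ be the number of entries of $Y$. In case (i), $(m'+n')\log(mn)=o(E)$ uniformly as $m\to\infty$. For each shape, we build a list of at most $2^{0.8E}$ sign matrices such that every admissible $Y$ agrees in sign with some member wherever $|Y|\ge1$.

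**Monge matrices.** Adding $\alpha_i+\beta_j$ preserves the Monge property. Choose the two orders, in $2^{o(E)}$ ways, and pair consecutive rows. For each pair, choose the position at which their difference becomes nonnegative. Counting zero as positive, this excludes one of the four sign pairs in every column. The total is $3^{E/2}2^{o(E)}$, and $\frac12\log_23<0.793$.

**Hankel matrices.** Let $M=E/1000$. By transposing, assume $A\le B$. If $A=0$, then $Y$ is Monge, so assume $A\ge1$. Put $d(j)=\psi(j+1)-\psi(j)$ for $0\le j<A+B$.

Each row of $H$ has total variation at most $2M$. Comparing rows $0$ and $h$, and then rows $A-h$ and $A$, gives
$$\sum_{j=0}^{A+B-1-h}|d(j+h)-d(j)|\le8M\qquad(1\le h\le A).$$
Split the indices $j$ into consecutive windows of length $A$ and at most one shorter final window. On a window $w$ of length $L$, where $d$ has mean $\bar d_w$,
$$\sum_{j\in w}|d(j)-\bar d_w|\le\frac2L\sum_{h=1}^{L-1}\ \sum_{j,\,j+h\in w}|d(j+h)-d(j)|.$$
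The full windows contribute at most $16M$ in total, and the final window at most $16M$. Therefore $\psi=\ell+\tilde\psi$, where $\ell$ interpolates $\psi$ linearly between window endpoints, $\tilde\psi(0)=0$, and $\tilde\psi$ has total variation at most $32M$.

Extend $\tilde\psi$ linearly between integers, and let $\tau$ record the last multiple of $\frac12$ that it visited. Then $|\tau-\tilde\psi|<\frac12$, and $2\tau$ is integer-valued with total variation at most $64M$.

Let $k_i$ and $l_j$ be the selected rows and columns. The map $k\mapsto\ell(k+l_j)$ has at most one breakpoint in $(0,A)$. So, after redefining $\alpha_i$ and $\beta_j$, the entry $Y_{ij}$ is within $\frac12$ of
$$\tau(k_i+l_j)+\alpha_i+\beta_j+\lambda_jk_i+\mu_j(k_i-\kappa_j)_+\tag{13}$$
for some reals $\lambda_j,\mu_j,\kappa_j$. We count the sign patterns of (13) in three stages.

1. Choose the weak order of the sums $k_i+l_j$ and the signs of $k_i-\kappa_j$. Warren's bound gives $2^{o(E)}$ choices.
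2. Choose the values $2\tau(k_i+l_j)$ in this order. Their increments, starting from zero, form an integer vector of $\ell^1$ norm at most $D=\lfloor0.064E\rfloor$. This gives at most $2^D\binom{E+D}{D}\le2^{E/2}$ choices.
3. The expressions (13) are now $E$ quadratic polynomials in at most $4(m'+n')$ variables. Warren's bound gives $2^{o(E)}$ patterns.

**Case (ii).** The $E=mn$ entries are linear in $m^2+2n\le3n$ variables, so there are $2^{o(E)}$ patterns.

**Choosing the signs.** Draw $\xi$ uniformly. If $\xi Y\ge1$ on more than 99% of the entries, then the corresponding submatrix of $\xi$ is within Hamming distance $E/100$ of a listed matrix. A ball of this radius has at most $2^{0.081E}$ points, so this event has probability at most $2^{-0.119E}$. There are at most $2^mn^{n'}=2^{o(E)}$ submatrices of each shape, at most $mn$ shapes, and $E\ge m^2/36$. A union bound completes the proof. □

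#### A.1.3 Proof of the theorem

**Upper bound.** Take the model (2). By (4), $\psi'(s)=-2\Lambda(2N-s)$ for $s\le2N$, and $\psi'(s)\ge-\frac32\Lambda$ for $s\ge2N$. With $R=2N-1$, it follows that
$$\psi'(s)>\psi'(\rho)\qquad\text{whenever }\rho\le R\text{ and }s>\rho.\tag{14}$$
Put $r_i=R^{-1}\sum_{j\ne i}u_j\in[0,1]$ and $\Psi(u,r)=\int_0^1\psi'(Rr+\omega u)\,d\omega$. The function $\Psi$ is continuous. By (14), it is strictly increasing in $r\in[0,1]$ for every $u\ge0$, including $u=0$.

At every center in $C_i$ we have $\Delta_if=u_i\Psi(u_i,r_i)$. Thus Definition 1 holds with
$$l_i=u_i\Psi(u_i,0),\qquad v_i=u_i\Psi(u_i,1),\qquad h_i=\frac{\Psi(u_i,r)-\Psi(u_i,0)}{\Psi(u_i,1)-\Psi(u_i,0)}.$$
Since $u_i\le3$ and $|\psi'|\le4N\Lambda$ on $[0,\infty)$, the width is at most $48N(2m)^{N-1}$.

As $\eta\to0$, these models stay uniformly bounded. If $x_i\notin C_i$ for all $i$, then $f(x)$ eventually equals $F$ at the midpoint of the cell of $x$. By bounded convergence,
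$$\limsup_{\eta\to0}\|f-F\|_{L^p(\mu)}\le\frac1{2m}\qquad\text{if }\mu(x_i\in C_i)=0\text{ for all }i.\tag{15}$$
Take $C_i=\{c_i\}$ and the largest $m$ allowed by $W$. If no $m\ge1$ is allowed, use a constant model.

**Lower bound on a grid.** Take $m$ large and $\xi$ from Lemma 2. Let $G_1\times\dots\times G_N$ be any grid with $m$ points per feature, identified with $[m]^N$.

*Claim.* If $f$ is a continuous SLICE model of width at most $10^{-6}mn$, then $\xi f<2$ on at least a fraction $1/7200$ of the grid.

If $K_z$ does not depend on $z$, then $f$ has the form in Lemma 2(ii), and the claim follows. Otherwise, consider the intervals $Q_z=q_z([0,1])$ for $z\in G_3\times\dots\times G_N$. Let $T_z$ be the set of grid contexts $y$ of feature 1 with $r_1(y)\in Q_z$, and put $n_z=|T_z|$. Then $n_z\ge m$, because $T_z\supset G_2\times\{z\}$.

A minimal subfamily of these intervals with the same union splits into two families of pairwise disjoint intervals, by taking alternate members. One of these families, indexed by $\mathcal Z$, has $\sum_{z\in\mathcal Z}n_z\ge n/2$.

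Let $M_z(s)=\max_t|K_z(s,t)|$, and let $M_z$ be its mean over $s\in G_1$. By (5), $M_z(s)$ is at most the variation of the monotone function $\Phi_1(s,\cdot)$ on $Q_z$. Disjointness gives
$$\sum_{z\in\mathcal Z}M_z\le10^{-6}mn.$$
Call $z\in\mathcal Z$ *cheap* if $M_z\le4\cdot10^{-6}mn_z$. The other indices have $\sum n_z\le n/4$, so the cheap ones have $\sum n_z\ge n/4$.

Fix a cheap $z$. The set $S=\{s\in G_1:M_z(s)\le2M_z\}$ has at least $m/2$ points. For $y\in T_z$, choose $t_y$ with $q_z(t_y)=r_1(y)$. Then
$$f(s,y)=K_z(s,t_y)+\Phi_1(s,q_z(c_2))+f(c_1,y).$$
Apply Lemma 1 to $S$ and $(t_y)_{y\in T_z}$, and take the largest part of each. The resulting block has $m'\ge m/6$ rows and $n'\ge n_z/3$ columns. For large $m$,
$$2M_z+1\le144\cdot10^{-6}m'n'+1\le m'n'/1000.$$
On this block, $f$ is therefore within 1 of a matrix covered by Lemma 2(i). Hence $\xi f<2$ at no fewer than $m'n'/100\ge mn_z/1800$ points. The sets $T_z$ are disjoint, so summing over cheap $z$ proves the claim.

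**Lower bound in $L^p$.** Divide the cube into $m^N$ equal cells. On cell $k$, let $F(x)$ be $\xi(k)$ times the maximum-norm distance from $x$ to the cell boundary. Then $F\in\mathcal L$, and $\xi F\ge1/(4m)$ on the concentric cubes of half the side length.

Let $f$ be a continuous SLICE model of width at most $W$, and choose $m\asymp W^{1/(N-1)}$ large enough for the claim and for $16W\le10^{-6}m^{N-1}$. The claim applies to $16mf$. So, on each translate of the midpoint grid that stays within the concentric cubes, $|f-F|\ge1/(8m)$ at a fraction at least $1/7200$ of the points. Averaging over these translates gives
$$\|f-F\|_p\ge\|f-F\|_1\ge\frac{2^{-N}}{57600\,m}\gtrsim W^{-1/(N-1)}.\qquad\square$$

### A.2 Sets of centers

We prove Theorem 1. Part (a) follows from (15), because Lipschitz functions are dense in $L^p(\mu)$ and $\mathcal S$ is closed under scaling.

For (b), relabel the features so that $C_1$ has positive length. For a center $c_1\in C_1$, put $D(t;y,y')=\Delta_1f(t,y)-\Delta_1f(t,y')$. If $f\in\mathcal S$, its sign is $\sigma_1(t)\operatorname{sign}(r_1(y)-r_1(y'))$. Hence
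$$D(t;y_1,y_2)\,D(t';y_1,y_2)\,D(t;y_3,y_4)\,D(t';y_3,y_4)\ge0.\tag{16}$$
If models in $\mathcal S$ converged to $F_0$ in $L^p$, a subsequence would converge almost everywhere. Then $F_0$ would satisfy (16) for almost all $(c_1,t,t',y_1,\dots,y_4)$ with $c_1\in C_1$.

For $F_0$, however, $D(t;y,y')=\gamma\langle V(t)-V(c_1),y-y'\rangle$, where $V(t)=(\cos\pi jt)_{j=1}^{N-1}$. The first two coordinates of $V$ trace a parabola injectively. For distinct $c_1,t,t'$, the vectors $V(t)-V(c_1)$ and $V(t')-V(c_1)$ are therefore linearly independent. So (16) fails on a nonempty open set of contexts, and Fubini's theorem gives a contradiction. □

### A.3 The traveling salesman bound

We prove Proposition 1. For $g\in L^1[0,1]$, let
$$\Pi g=\Big(2\int_0^1g(t)\cos(\pi jt)\,dt\Big)_{j=1}^{N-1}.$$
This map annihilates constants, satisfies $\|\Pi g\|_\infty\le2\|g\|_1$, and sends $F_0(\cdot,y)$ to $\gamma y$.

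Between the lowest and highest attained levels, each $\Phi_1(t,\cdot)$ is monotone with variation at most $W$. So $r\mapsto\Phi_1(\cdot,r)$ is a path of length at most $W$ in $L^1$. All points $\Pi f(\cdot,y)$ thus lie on a path of length at most $2W$ in the maximum norm.

Let $\varepsilon>\|f-F_0\|_1$. Cover this path by at most $2W/\varepsilon+1$ balls of radius $\varepsilon$. By Markov's inequality, $\|\Pi f(\cdot,y)-\gamma y\|_\infty\le4\varepsilon$ on a set of contexts of measure at least $\frac12$. Comparing volumes gives
$$(2W/\varepsilon+1)\,(10\varepsilon/\gamma)^{N-1}\ge\tfrac12,\tag{17}$$
which proves the first statement.

For A-SLICE, the points $\Pi f(\cdot,y)$ lie on a line. If $\varepsilon\le\frac14$, only its part inside $[-2,2]^{N-1}$ matters, and that part has length at most 4. Hence (17) holds with $W=2$, whatever the width of $f$. □

### A.4 Proof of the binned rate

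The lower bound in Theorem 2 is Proposition 1. For the upper bound, subtract a constant so that $|F|\le1$. Use $m$ equal bins, and give a thin interval around each center the separate label $\star$.

For $k\in\{\star,0,\dots,m-1\}^N$, let $Z(k)=\{i:k_i=\star\}$. Put $\omega(Z)=\sum_{i\in Z}2^i$, $T=3(2m)^{N-2}\chi_{N-1}$ and $B=2(2m)^{N-2}$. Define
$$\tilde f(k)=g(k)+2B\,\omega(Z(k))^2,\qquad g(k)=\begin{cases}F(\text{midpoint of cell }k),&Z(k)=\emptyset,\\-T(k_{-i}),&Z(k)=\{i\},\\0,&|Z(k)|\ge2.\end{cases}$$
Then $|g|\le B$, and the width is $\lesssim m^{N-2}$. For feature $j$ and $t\ne\star$,
$$\Delta_j\tilde f(t,y)=\Delta_jg(t,y)-2B\big(2^{j+1}\omega(Z(y))+4^j\big).$$
Compare two distinct contexts $y,y'$.

- If $Z(y)\ne Z(y')$, the second terms differ by at least $8B$ and the first terms by at most $4B$.
- If both sets are empty, the curves differ by $T(y)-T(y')$ plus a difference of values of $F$. By (3), the latter has absolute value at most $\frac23|T(y)-T(y')|$, and $T(y)\ne T(y')$.
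- If both sets equal $\{i\}$, the difference does not depend on $t\ne\star$, because $T$ is additive.
- If the sets are equal and have at least two elements, the curves coincide.

So any two curves either coincide or are strictly ordered in the same way at all $t\ne\star$. Assign equally spaced levels in $[0,1]$ to the distinct curves, interpolate linearly between them, and set $h_j(\star,r)=r$. This verifies Definition 1.

As the intervals labeled $\star$ shrink, the limit superior of the $L^p$ error is at most $1/(2m)$. Take the largest $m$ allowed by $W$, or a constant model if there is none. □

### A.5 Two features

Let $N=2$ and $F\in\mathcal L$, and subtract a constant so that $|F|\le1$. For $a,b\in[0,2]$, write $\bar a=\min(a,1)$ and $\bar b=\min(b,1)$, and set
$$K(a,b)=2a\bar b+2\bar ab+\bar a\bar b\,F\big((a-1)_+,(b-1)_+\big).$$
Then $0\le K\le9$, and $K$ vanishes on the axes. The quotient $K/\bar a$ extends continuously to $a=0$ and increases in $b$ with slope at least 1. The symmetric statement also holds.

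Put $u_i(t)=\min\{1,|t-c_i|/\eta\}(1+t)$ and $f=K(u_1,u_2)-2u_1-2u_2$. Normalizing the quotients as in Appendix A.1.3 gives the functions $h_i$, and the additive terms are absorbed into $l_i$ and $v_i$. So $f$ is SLICE with width at most 9. It is bounded uniformly in $\eta$, and it equals $F$ whenever both $|x_i-c_i|\ge\eta$. Hence $f\to F$ in $L^p$ as $\eta\to0$. □
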